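# Local Search and Global Optimality in Branched Optimal Transport with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In branched optimal transport (BOT), moving a mass $m$ over a distance $\ell$ costs $m^\alpha\ell$. Practical solvers exchange a few edges at a time and stop when no exchange helps. We determine, for every $0<\alpha<1$, how large the exchanges must be for such a search to be reliable. Let $s$ be the smaller of the number of sources and the number of sinks. First, we show that a network which cannot be improved by exchanging $s\,2^{O(1/\varepsilon)}$ edges is within a factor $1+\varepsilon$ of the global optimum, whatever the masses and the total number of terminals. This holds in every doubling geodesic space, including $\mathbb R^d$ and compact Riemannian manifolds. Second, we show that in this generality neither the linear dependence on $s$ nor the exponential dependence on $1/\varepsilon$ can be improved. Third, we deduce that for fixed $s$, pruning and regrafting subtrees with bounded lookahead is an approximation scheme. Finally, for one source, we show that a topology which no single regraft improves is already within a constant factor of the optimum.

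## 1 Introduction

When a shared route is cheaper than two separate ones, efficient transportation networks branch. Branched optimal transport (BOT) [3, 13, 20] models this effect by a concave cost. We are given $n$ terminals in a metric space $(X,\rho)$. Each is a source or a sink, and total supply equals total demand. The task is to choose additional *branching points* (BPs), edges $E$ and flows $\theta_e$ which meet all supplies and demands, conserve mass at each BP, and minimize

$$\mathcal C=\sum_{e=(i,j)\in E}|\theta_e|^\alpha\,\rho(x_i,x_j). \tag{1}$$

We write $\mathrm{OPT}$ for the minimum. The case $\alpha=1$ is optimal transport, and $\alpha=0$ corresponds to the Steiner tree problem.

**Local search for BOT.** Exchanging edges is a classical approach to concave flow problems [12], and it underlies the BOT solvers of Xia [21] and of Lippmann, Fita Sanmartín and Hamprecht [17]. The latter cut an edge, reattach the detached subtree elsewhere and optimize the BP positions. On problems with up to nine terminals they came within $0.5\%$ of the optimum on average. They left open whether this quality persists for large problems.

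The same gap appears in their theory. For a fixed topology, optimality at each BP is necessary and sufficient. For the global optimum, optimality of the subproblems is obtained only as a necessary condition [17, Lem. 2.1]. The degree bounds for BPs in [6, 17] are also necessary conditions only.

More is known at the two ends of the range of $\alpha$. For $\alpha=1$ an edge exchange is a pivot of the network simplex method, and up to degenerate ties there are no bad local minima (see also [7]). For Steiner trees, path exchanges give a constant factor (see [14]). Cohen-Addad and Mathieu [9] obtained a factor $1+\varepsilon$ by local search for uniformly random terminals in the plane. They also showed that the corresponding worst-case statement fails for the traveling salesman problem.

For concave costs, other methods give a constant factor with one sink [15], and quasi-polynomial approximation schemes for geometric instances with polynomial total demand [10]. We know of no earlier result showing that local minima of Eq. (1) are near-optimal for $0<\alpha<1$.

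Our contributions are as follows. Let $s$ be the smaller of the number of sources and the number of sinks. We prove that every network which cannot be improved by exchanging $k$ edges satisfies

$$\mathcal C\le\Big(1+\frac{O(1)}{\log(k/s)}\Big)\,\mathrm{OPT}$$

as soon as $k/s$ exceeds a constant (Theorem 4.3). The constants depend only on $\alpha$ and on the doubling constant of $X$. This is an approximate converse to the optimal substructure property. We then show that the worst-case ratio tends to infinity as $k/s\to0$, already in the plane, and that the logarithmic rate is optimal among doubling spaces (Theorem 5.1). Lastly, we derive guarantees for the search over tree topologies by the move used in [17] (Corollary 6.1 and Theorem 6.2).

## 2 Networks, subflows and exchanges

Throughout, $0<\alpha<1$, and $X$ is a complete geodesic space in which every ball can be covered by $D$ balls of half the radius. Closed balls are denoted by $\mathbb B(x,r)$. The constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\alpha$ and $D$. For $r\le r'$, an $r$-separated subset of a ball of radius $r'$ has $\lesssim(r'/r)^{\log_2D}$ points.

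A *network* $T$ is a finite graph with vertices placed in $X$, geodesics as edges, and a real flow $\theta$ on each oriented edge. We treat it as an abstract metric graph: vertices may share a position, and edges may cross, overlap or have length zero, without being identified. Its cost and its boundary are

$$\mathcal C(T)=\int_T|\theta|^\alpha,\qquad \partial T=\sum_e\theta_e\big(\delta_{\mathrm{head}(e)}-\delta_{\mathrm{tail}(e)}\big),$$

the latter being a signed measure on $X$.

For a finitely supported measure $\nu$ of total mass zero, let $W(\nu)$ be the least cost of a network with boundary $\nu$. Reversing flows, taking unions and using a star give

$$W(-\nu)=W(\nu),\qquad W(\nu+\nu')\le W(\nu)+W(\nu'),\qquad W\Big(\sum_ic_i\delta_{y_i}\Big)\le\operatorname{diam}\{y_i\}\sum_i|c_i|^\alpha. \tag{2}$$

A *solution* is a network which has the terminals among its vertices and obeys the flow constraint at every vertex. Since vertices at the same position can be joined for free, $\mathrm{OPT}=W(\partial T)$ for every solution $T$.

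If we push flow around a cycle, concavity shows that the cost is least at an amount for which some edge flow vanishes. Cycles can therefore be removed without raising the cost [3, 20]. Since closed balls are compact, an optimal acyclic solution exists, and its BPs can be taken to have degree at least three. In an *acyclic solution* we always delete edges without flow and isolated BPs, and orient the edges so that $\theta>0$.

**Definition 2.1.** A *$k$-exchange* adds at most $k$ edges to a solution $T$ and then chooses any feasible flow on the enlarged graph. The endpoints of the new edges may be arbitrary points of $T$ or new BPs. Let $g_k(T)\ge0$ be the supremum of the cost decrease over all $k$-exchanges. We call $T$ *$k$-stable* if $g_k(T)=0$.

A *subflow* $R$ of an acyclic solution $T$ is a piecewise constant flow $\theta_R$ on $T$ with $0\le\theta_R\le\theta$. Its *ports* are the points of $T$ at which $\theta_R$ is not conserved.

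**Lemma 2.2.** *If a subflow $R$ has at most $k/2$ ports, then*
$$\mathcal C(T)-\mathcal C(T-R)\le W(\partial R)+g_k(T).$$

*Proof.* The ports, with the imbalances of $R$, form a BOT problem. It has an acyclic solution of cost $W(\partial R)$ whose BPs have degree at least three, and which therefore has at most $k$ edges. Adding this solution to $T-R$ is a $k$-exchange. $\square$

## 3 Particles and stretches of BOT solutions

Reversing all flows if necessary, we assume that there are $s$ sinks. Fix an arbitrary acyclic solution $T$ and an optimal acyclic solution $T^*$. A star marks quantities belonging to $T^*$. We compare the two solutions by following the same particles through both, as in the Lagrangian models of [3, 18].

### 3.1 A common set of particles

Call a vertex an *outlet* if it is a sink or has at least two outgoing edges. Every other vertex has exactly one outgoing edge. In a forest $\sum_v(\operatorname{outdeg}v-1)<0$, and only sinks can have outdegree zero. Hence fewer than $s$ vertices have two or more outgoing edges. The set $\mathcal O\subset X$ of positions of outlets of $T$ or $T^*$ thus has at most $4s$ points.

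A *particle* $\omega$ has a mass $m_\omega$, an origin $x_\omega$ and two paths $\gamma_\omega$ and $\gamma^*_\omega$. There are three kinds.

1. Each source emits a particle carrying its supply. In each network the particle follows the flow until it is at an outlet, which may be the case at once.
2. Each edge $e$ leaving an outlet of $T$ emits a particle of mass $\theta_e$ at that outlet. Its path $\gamma_\omega$ starts along $e$ and ends at the next outlet. Its path $\gamma_\omega^*$ is constant.
3. The same with the roles of $T$ and $T^*$ exchanged.

By induction along the flow, $\theta_e$ is the total mass of the particles whose path $\gamma_\omega$ uses $e$, and likewise for $T^*$. All paths end in $\mathcal O$. Since $\partial T=\partial T^*$ and the origins agree,

$$\sum_\omega m_\omega\delta_{\mathrm{end}(\gamma_\omega)}=\sum_\omega m_\omega\delta_{\mathrm{end}(\gamma^*_\omega)}. \tag{3}$$

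We parametrize each path by arc length and call the parameter the *age* of the particle. After reaching its end, a path stays constant.

### 3.2 Concentration of ages

The *level* of an edge is the integer power $u$ of $3/2$ with $u\le\theta_e<3u/2$. A *stretch* is a maximal directed path of edges of one level with no outlet in its interior. Two edges of level $u$ cannot merge into an edge of level $u$, so the stretches partition the edges. We ignore stretches of length zero.

A stretch $S$ has a level $u_S$, a starting position $y_S$, a length $L_S$ and a scale $j_S=\lfloor\log_2L_S\rfloor$. Three facts will be used often:

- The flow is nondecreasing along $S$, and the cost of $S$ lies between $u_S^\alpha L_S$ and $\frac32u_S^\alpha L_S$.
- The particles using $S$ all use its last edge, so their total mass is less than $3u_S/2$.
- The successive stretches on the path of one particle have strictly increasing levels.

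For $j\in\mathbb Z$ and a point $p$ inside an edge, let $\theta_j(p)$ be the mass of the particles which pass $p$ at an age in $[2^j,2^{j+1})$. The next lemma says that, on average, the particles on a stretch have traveled a distance comparable to its length. It holds for every acyclic solution, and in particular also for $T^*$. The proof is in App. A.

**Lemma 3.1.** *For every $i\in\mathbb Z$,*
$$\sum_S\int_S\theta_{j_S+i}^\alpha\lesssim2^{-\alpha|i|}\,\mathcal C(T).$$
*In particular, $\sum_{j\in\mathbb Z}\int_T\theta_j^\alpha\lesssim\mathcal C(T)$.*

## 4 Near-optimality of stable BOT solutions

A small region of $X$ can contain a heavy trunk together with arbitrarily many light branches. We therefore divide $T$ by origin and age rather than by position. By Lem. 3.1, particles which share an edge tend to end up in the same part, so that little of the benefit of sharing is lost.

Random shifts and random partitions of doubling spaces are standard tools [2, 16]. Friggstad, Rezapour and Salavatipour [11] used a random partition by position and scale to analyze local search for $k$-means (see also [8]).

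### 4.1 Division into subproblems

Fix an integer $h\ge5$. Choose $\sigma\in\{0,\dots,h-1\}$ and $\xi\in[1,2]$ uniformly and independently. The *cut ages* are the numbers $2^j$ with $j\equiv\sigma\pmod h$. For each cut age $b$ we define a partition $\mathcal P_b$ of $X$ with two kinds of cells.

- Join two points of $\mathcal O$ if their distance is at most $4b$, and call the connected components *$b$-clusters*. The *halo* of a $b$-cluster $Z$ is $\{x:\rho(x,Z)\le2b\}$. The halos are disjoint, and each of them is a cell.
- Fix in advance an ordered maximal $b$-separated subset of $X$. Assign each point outside the halos to the first point of this set within distance $\xi b$. The resulting cells have diameter at most $4b$.

By the doubling property,

$$\text{a ball of radius }2b\text{ meets }\lesssim1\text{ cells of }\mathcal P_b. \tag{4}$$

The *boxes* $Q\times[2^{-h}b,b)$ with $Q\in\mathcal P_b$ partition $X\times(0,\infty)$. Call a $b$-cluster $Z$ *wide* if $\operatorname{diam}Z>8b$. For every wide cluster $Z$, mark the box of its halo, and also the box of the halo of the $2^hb$-cluster containing $Z$. The union of all marked boxes is the *core*. The *blocks* are the core and the individual unmarked boxes. The core collects the places where mass may have to be passed along a long chain of outlets. For $s=1$ it is empty.

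For a block $B$, let $T_B$ be the subflow made up of those parts of the paths $\gamma_\omega$ on which the age $t$ satisfies $(x_\omega,t)\in B$. Denote its flow by $\theta_B$, so that $\sum_B\theta_B=\theta$. Define $T_B^*$ in the same way, with the same blocks.

Each stretch $S$ is assigned to the block $B(S)$ which contains $(y_S,L_S)$. The disagreement between the two assignments is measured by

$$\Delta(T)=\sum_S\int_S\ \sum_{B\ne B(S)}\theta_B^\alpha .$$

Finally, a *cylinder* is a set of the form $\mathbb B(x,b)\times[2^{-h}b,b)$. The following properties are proved in App. B.

**Lemma 4.1.**

**(a)** *Every block is covered by $\lesssim s$ cylinders.*

**(b)** $\mathbb E\,\Delta(T)\lesssim\mathcal C(T)/h$ *and* $\mathbb E\,\Delta(T^*)\lesssim\mathcal C(T^*)/h$.

**(c)** $\mathbb E\sum_BW(\partial T_B-\partial T_B^*)\lesssim\mathcal C(T)/h$.

Let $E_B$ be the restriction of $T$ to the stretches with $B(S)=B$. Subadditivity of $m\mapsto m^\alpha$, applied at each point, gives

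$$\sum_B\mathcal C(E_B-T_B)\le2\Delta(T),\qquad\sum_B\mathcal C(T_B^*)\le\mathcal C(T^*)+\Delta(T^*).$$

By Eq. (2),

$$W(\partial E_B)\le\mathcal C(E_B-T_B)+W(\partial T_B-\partial T^*_B)+\mathcal C(T_B^*).$$

We sum over $B$, take expectations and use $\mathcal C(T^*)=\mathrm{OPT}\le\mathcal C(T)$. This proves:

**Proposition 4.2.** *For every acyclic solution $T$ and every $h\ge5$, there is a choice of $\sigma$ and $\xi$ for which*
$$\sum_B\mathcal C(E_B)=\mathcal C(T)\qquad\text{and}\qquad\sum_BW(\partial E_B)\le\mathrm{OPT}+O(1/h)\,\mathcal C(T).$$

Thus, solving the subproblems $\partial E_B$ independently of each other almost reaches the global optimum.

### 4.2 Reduction to subproblems of bounded size

The subflows $E_B$ may still have arbitrarily many ports. We now simplify them in three steps. Fix the blocks of Proposition 4.2. Let $N$ be the number of edges of $T$, let $k\ge2$, and put $g=g_k(T)$. By strict concavity,

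$$\kappa:=\big[(3/2)^\alpha-(1/2)^\alpha\big]-\big[2^\alpha-1\big]>0 .$$

**Few stretches per level.** Discard every stretch with $u_S^\alpha L_S\le2g/\kappa$. Together these cost at most $3Ng/\kappa$.

Suppose that two remaining stretches $S\ne S'$ have the same level $u$, with $L_{S'}\le L_S$. Suppose also that their starting points are within $\kappa L_S/4$ of each other, and that the same holds for their endpoints. With two new edges we can divert a flow $u$ from $S$ to $S'$. Per unit length this saves at least $[(3/2)^\alpha-(1/2)^\alpha]u^\alpha$ on $S$ and costs at most $[2^\alpha-1]u^\alpha$ on $S'$. The net gain is at least

$$\kappa u^\alpha L_S-2u^\alpha\cdot\kappa L_S/4=\kappa u^\alpha L_S/2>g,$$

which is impossible.

Cover each block by cylinders as in Lem. 4.1(a). Assign each remaining stretch to one cylinder of its block which contains $(y_S,L_S)$. The stretches assigned to $\mathbb B(x,b)\times[2^{-h}b,b)$ start and end in $\mathbb B(x,2b)$. This ball can be divided into $2^{O(h)}$ sets of diameter at most $\kappa2^{-h}b/4$. Two stretches of one level cannot start in the same set and also end in the same set. Hence a cylinder holds at most $\Lambda=2^{O(h)}$ stretches of each level.

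**Few levels.** Let $U$ be the highest level assigned to a cylinder. Its stretches of level at most $(2/3)^HU$ have total cost $\lesssim\Lambda b\,(2/3)^{\alpha H}U^\alpha$. For a suitable integer $H=O(h)$, their cost is at most $2^{-h}bU^\alpha/h$. This is at most $1/h$ times the cost of a stretch of level $U$ in the same cylinder. We discard these stretches too, at a total cost of at most $\mathcal C(T)/h$.

**Few ports per stretch.** Put $\eta=h^{-1/\alpha}$. On each stretch $S$ that is left, round the flow down to a multiple of $\eta u_S$. The remainders cost at most $\eta^\alpha\mathcal C(T)=\mathcal C(T)/h$ in total. The rounded flow is monotone along $S$, so it has $O(1/\eta)$ ports.

Let $R_B$ be the subflow of $E_B$ which survives the three steps. It has $\lesssim s\Lambda H/\eta\le s\,2^{O(h)}$ ports, and

$$\sum_B\mathcal C(E_B-R_B)\le\frac2h\,\mathcal C(T)+\frac{3Ng}{\kappa}. \tag{5}$$

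If $k\ge s\,2^{K_0h}$ for a suitable constant $K_0$, then Lem. 2.2 applies to every $R_B$. Since $\mathcal C(T)-\mathcal C(T-R_B)=\mathcal C(E_B)-\mathcal C(E_B-R_B)$ and $W(\partial R_B)\le W(\partial E_B)+\mathcal C(E_B-R_B)$, it yields

$$\mathcal C(E_B)\le W(\partial E_B)+2\,\mathcal C(E_B-R_B)+g .$$

At most $N$ of the $E_B$ are nonzero. Summing over them, Proposition 4.2 and Eq. (5) give

$$\mathcal C(T)\le\mathrm{OPT}+\frac{K_1}{h}\,\mathcal C(T)+K_1Ng$$

with a constant $K_1\ge3$. We take $h=\lceil2K_1/\varepsilon\rceil$ and use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. This proves our main result.

**Theorem 4.3.** *There is a constant $K=K(\alpha,D)$ with the following property. Consider a BOT problem in $X$ with at most $s$ sources or at most $s$ sinks. Let $0<\varepsilon\le1$ and $k\ge s\,2^{K/\varepsilon}$. Then every acyclic solution $T$ with $N$ edges satisfies*
$$\mathcal C(T)\le(1+\varepsilon)\,\mathrm{OPT}+KN\,g_k(T).$$
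*In particular, every $k$-stable acyclic solution costs at most $(1+\varepsilon)\,\mathrm{OPT}$.*

## 5 Sharpness of the exchange size

The two factors in $s\,2^{K/\varepsilon}$ have different causes. If sources and sinks alternate around a circle, a poor matching can be repaired only by shifting it along a large part of the circle. If one self-similar tree is slightly cheaper than another, switching between them pays off only when many generations are switched at once. Both examples are analyzed in App. C.

**Theorem 5.1.** *Let $k\ge1$.*

**(a)** *For every $s\ge26k$, some BOT problem in the Euclidean plane with $s$ sources and $s$ sinks has a $k$-stable acyclic solution of cost at least $\dfrac{s^2}{32k^2}\,\mathrm{OPT}$.*

**(b)** *There are $D$ and $c>0$, depending only on $\alpha$, such that some BOT problem with one sink, in a metric graph with doubling constant at most $D$, has a $k$-stable acyclic solution of cost at least $\big(1+c/\log(2k)\big)\mathrm{OPT}$.*

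Together with Theorem 4.3, part (a) locates the threshold in the plane at $k\asymp s$. The worst ratio of a $k$-stable solution to the optimum tends to infinity as $k/s\to0$, and to one as $k/s\to\infty$.

## 6 Guarantees for topology optimization

As in [17], a *full topology* $\tau$ is a tree whose leaves are the terminals and whose other vertices have degree three. It determines all flows. Let $\mathcal C(\tau)$ be its cost for the best BP positions. In $\mathbb R^d$, finding these positions is a convex problem.

A *regraft* cuts an edge of $\tau$, suppresses one endpoint of that edge, and joins the other endpoint to a new BP on an edge of the opposite component. This is the subtree prune-and-regraft move of phylogenetics [1]. The solver of [17] samples such moves at random and always reattaches the smaller component. Our statements concern the search in which all regrafts are available.

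### 6.1 Regrafting with bounded lookahead

A $k$-exchange can be imitated by $2k$ regrafts, and the minimum spanning tree of the terminals costs at most $n\cdot\mathrm{OPT}$. With these two facts, Theorem 4.3 gives the following (see App. D).

**Corollary 6.1.** *Let $0<\varepsilon\le1$ and $k=\lceil s\,2^{K/\varepsilon}\rceil$.*

**(a)** *If no full topology within $2k$ regrafts of $\tau$ is cheaper than $\tau$, then $\mathcal C(\tau)\le(1+\varepsilon)\,\mathrm{OPT}$.*

**(b)** *Start from a full topology refining the minimum spanning tree, and repeatedly move to the cheapest topology within $2k$ regrafts. After $O(n\log(n/\varepsilon))$ rounds the cost is at most $(1+2\varepsilon)\,\mathrm{OPT}$.*

A round examines $n^{O(k)}$ topologies. For fixed $\alpha$, $D$, $s$ and $\varepsilon$, the search therefore needs only polynomially many geometry optimizations, with no restriction on masses or distances.

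### 6.2 Single regrafts for one source

For $s=1$, a constant factor needs no lookahead. The proof in App. E uses Santambrogio's landscape function [19]. The inequality obtained by reattaching a subtree, and its iteration over scales, come from the regularity theory of global minimizers [5, 19]. We show that stability under single regrafts is enough to carry out such an iteration for arbitrary masses, and we compare the result with $\mathrm{OPT}$ by Lem. 3.1.

**Theorem 6.2.** *Consider a BOT problem in $X$ with one source or one sink. If no single regraft makes the full topology $\tau$ cheaper, then $\mathcal C(\tau)\le K'\,\mathrm{OPT}$, where $K'$ depends only on $\alpha$ and $D$.*

## 7 Conclusions

We have shown that local optimality of a BOT network implies global optimality up to a factor $1+\varepsilon$. The required size of the exchanges is proportional to the smaller of the number of sources and the number of sinks, and it does not otherwise depend on the size of the problem. For few sources, the quality of exhaustive local search thus does not deteriorate as sinks are added. For many sources and many sinks, exchanges of bounded size can fail by an arbitrarily large factor.

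Several questions remain. Our constants are large, so they do not account for errors as small as those measured in [17]. The proof does not cover $\alpha=0$. The example in Theorem 5.1(b) is not Euclidean, and a better dependence on $\varepsilon$ may hold in $\mathbb R^d$.

## Appendix overview

- **A. Concentration of ages:** proof of Lem. 3.1.
- **B. Properties of the random blocks:** proof of Lem. 4.1, which completes the proof of Theorem 4.3.
- **C. Stable solutions which are not optimal:** the two examples of Theorem 5.1.
- **D. From exchanges to regrafts:** proof of Corollary 6.1.
- **E. Stability under single regrafts:** proof of Theorem 6.2.

## A Concentration of ages (Proof of Lem. 3.1)

Put
$$I_i=\sum_S\int_S\theta_{j_S+i}\,\theta^{\alpha-1}.$$
By Hölder's inequality, $\sum_S\int_S\theta_{j_S+i}^\alpha\le I_i^\alpha\,\mathcal C(T)^{1-\alpha}$. It therefore suffices to prove $I_i\lesssim2^{-|i|}\mathcal C(T)$.

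**Young particles ($i\le0$).** A particle travels a length of at most $2^{j_S+i}\le2^iL_S$ while its age lies in $[2^{j_S+i},2^{j_S+i+1})$. The particles using $S$ have mass less than $3u_S/2$. Hence

$$I_i\le\sum_Su_S^{\alpha-1}\cdot\tfrac32u_S\cdot2^iL_S\le\tfrac32\,2^i\,\mathcal C(T).$$

**Old particles ($i>0$).** For a particle $\omega$ using $S$, let $t_\omega(S)$ be its age at the end of $S$. It contributes to the term of $S$ only if $t_\omega(S)\ge2^{j_S+i}>2^{i-1}L_S$. Its contribution is then at most

$$m_\omega u_S^{\alpha-1}L_S\le2^{1-i}m_\omega u_S^{\alpha-1}t_\omega(S).$$

The levels along $\gamma_\omega$ grow at least geometrically, and $\alpha<1$. Summing over the stretches used by $\omega$, we get

$$\sum_Su_S^{\alpha-1}t_\omega(S)=\int_{\gamma_\omega}\ \sum_{S\text{ at or after }p}u_S^{\alpha-1}\,dp\lesssim\int_{\gamma_\omega}\theta^{\alpha-1}.$$

Since $\sum_\omega m_\omega\int_{\gamma_\omega}\theta^{\alpha-1}=\mathcal C(T)$, we obtain $I_i\lesssim2^{-i}\mathcal C(T)$. The second claim of the lemma follows by summing over $i$. $\square$

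## B Properties of the random blocks (Proof of Lem. 4.1)

### B.1 Size of the blocks

A cell of $\mathcal P_b$ which is not the halo of a wide cluster has diameter at most $12b$. Its box is therefore covered by $\lesssim1$ cylinders. It remains to treat the core.

For each cut age $b$, choose a maximal set $\mathcal O_b\subset\mathcal O$ with pairwise distances greater than $b$. Working downwards from large $b$, we can arrange that $\mathcal O_{2^hb}\subset\mathcal O_b$. Every point of a $b$-cluster $Z$ is within $b$ of a point of $Z\cap\mathcal O_b$. So the box of the halo of $Z$ is covered by $\lesssim|Z\cap\mathcal O_b|$ cylinders.

Let $Z$ be wide and $o\in Z\cap\mathcal O_{2^hb}$. Some point of $Z$ is farther than $4b$ from $o$. Since $Z$ is connected by steps of length at most $4b$, some point of $Z$ has distance in $(4b,8b]$ from $o$. Hence some $o'\in Z\cap\mathcal O_b$ has distance in $(3b,9b]$ from $o$. Because $2^h>18$, the point $o'$ is not in $\mathcal O_{2^hb}$, and different points $o$ give different points $o'$. Therefore

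$$|Z\cap\mathcal O_b|\le2\,\big|Z\cap(\mathcal O_b\setminus\mathcal O_{2^hb})\big|.$$

The sum of the right-hand sides over all $b$ and all wide $b$-clusters is at most $2|\mathcal O|\le8s$. In particular there are at most $8s$ such pairs $(b,Z)$. Each pair marks one further box, which either belongs to a wide cluster itself or is covered by $\lesssim1$ cylinders. This proves (a).

### B.2 Particles separated from their stretch

Fix a stretch $S$ and $i\in\mathbb Z$, and put $r=2^{j_S+|i|+2}$. Let $F(S,i)$ be the event that

$$\mathbb B(y_S,r)\times\big[2^{j_S-|i|},\,2^{j_S+|i|+1}\big)$$

is not contained in a single box. This set contains $(y_S,L_S)$. For $p\in S$, it also contains the origin and age of every particle counted in $\theta_{j_S+i}(p)$.

The ages of these particles always lie in a single interval $[2^{-h}b,b)$ with $b$ a cut age, and their origins lie in $\mathbb B(p,b)$. By (4) they belong to $\lesssim1$ boxes. Hence

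$$\sum_{B\ne B(S)}\theta_B(p)^\alpha\lesssim\sum_i\mathbf 1_{F(S,i)}\,\theta_{j_S+i}(p)^\alpha. \tag{6}$$

We claim that $\mathbb P(F(S,i))\lesssim(1+|i|)/h$. A cut age falls in $[2^{j_S-|i|},4r]$ with probability at most $(2|i|+5)/h$. Otherwise the next cut age is $b=2^lr$ with $l\ge3$, and $F(S,i)$ requires that $\mathcal P_b$ split the ball $\mathbb B(y_S,r)$. There are two ways for this to happen.

- The ball meets a halo without being contained in it. Then $|\rho(y_S,\mathcal O)-2b|\le r\le b/8$. At most one power of two $b$ satisfies this, and it is a cut age with probability $1/h$.
- The ball misses the halos and meets two other cells. Then $|\rho(y_S,x)-\xi b|\le r$ for one of the $\lesssim1$ points $x$ of the $b$-separated set within $3b$ of $y_S$. Given $b$, this has probability $\lesssim2^{-l}$. Each value of $l$ has probability at most $1/h$, so the total is $\lesssim1/h$.

This proves the claim. By Eq. (6) and Lem. 3.1,

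$$\mathbb E\,\Delta(T)\lesssim\frac1h\sum_i(1+|i|)\,2^{-\alpha|i|}\,\mathcal C(T)\lesssim\frac{\mathcal C(T)}h .$$

The same argument applies to $T^*$, which proves (b).

### B.3 Cost of switching between the two solutions

For $G\subset X$ and an age $a$, put

$$\nu_a(G)=\sum_{\omega:\,x_\omega\in G}m_\omega\big(\delta_{\gamma_\omega(a)}-\delta_{\gamma_\omega^*(a)}\big).$$

A box $Q\times[2^{-h}b,b)$ in a block $B$ contributes $\nu_b(Q)-\nu_{2^{-h}b}(Q)$ to $\partial T_B-\partial T^*_B$.

For a cut age $a$, call the sets $G=Q\cap Q'$ with $Q\in\mathcal P_a$ and $Q'\in\mathcal P_{2^ha}$ *groups*. Each measure $\nu_a(G)$ occurs in exactly two boxes, with opposite signs. The halo of an $a$-cluster lies in the halo of the $2^ha$-cluster containing it, so it is a single group. If the cluster is wide, both boxes belong to the core and the two terms cancel. By Eq. (2),

$$\sum_BW(\partial T_B-\partial T_B^*)\le2\sum_{a\text{ cut age}}\ \sum_GW(\nu_a(G)), \tag{7}$$

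where $G$ runs over the groups at age $a$ other than halos of wide clusters. Fix such a group, with $a=2^j$. It has diameter at most $12a$.

**Gathering the particles.** At age $a$, particles on a common route may all be at different points. We first synchronize them, in the spirit of [4]. Let $\theta_{j,G}$ be the part of $\theta_j$ due to particles with origin in $G$.

Since $T$ is a forest, there is a continuous function $\Phi:T\to\mathbb R$ which increases at unit speed along every edge. For $\zeta\in[0,a)$, call the points with $\Phi\in\zeta+a\mathbb Z$ *gates*. By averaging over $\zeta$, we can choose it so that no vertex is a gate and

$$a\sum_{p\text{ gate}}\theta_{j,G}(p)^\alpha\le\int_T\theta_{j,G}^\alpha. \tag{8}$$

Let each particle from $G$ continue from age $a$ until it reaches a gate or is at the end of its path. In the second case call it *finished*. Every particle stops before age $2a$, and the mass which stops at a gate $p$ is exactly $\theta_{j,G}(p)$. This motion costs at most $\int_T\theta_{j,G}^\alpha$.

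Do the same in $T^*$. The measure $\nu_a(G)$ is thereby turned into a measure of total mass zero, supported in a set of diameter at most $16a$. It consists of the atoms at the gates and those of the finished particles.

**Finished particles.** If $G$ is not a halo, its points are farther than $2a$ from $\mathcal O$, and no particle finishes. If $G$ is the halo of a cluster $Z$, all its finished particles are in $Z$.

For $o\in\mathcal O$, let $v_o(a)$ be the mass of all particles whose path $\gamma_\omega$ ends at $o$ and is longer than $a$. If $o\in Z$, every other particle ending at $o$ has its origin in $G$ and is finished. So the mass from $G$ which finishes at $o$ falls short of the total mass ending at $o$ by an amount in $[0,v_o(a)]$. The same holds in $T^*$, and the two totals agree by Eq. (3). The net atom of the finished particles at $o$ thus has absolute value at most $\max(v_o(a),v_o^*(a))$.

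The star bound in Eq. (2), together with Eq. (8), now gives

$$W(\nu_a(G))\lesssim\int_T\theta_{j,G}^\alpha+\int_{T^*}(\theta^*_{j,G})^\alpha+a\sum_{o\in\mathcal O\cap G}\big(v_o(a)^\alpha+v^*_o(a)^\alpha\big).$$

**Summation.** The particles counted in $\theta_j(p)$ have their origins in $\mathbb B(p,2a)$. By (4) they belong to $\lesssim1$ groups. Therefore

$$\sum_GW(\nu_{2^j}(G))\lesssim J_j+J_j^*,\qquad J_j:=\int_T\theta_j^\alpha+2^j\sum_{o\in\mathcal O}v_o(2^j)^\alpha .$$

The numbers $J_j$ and $J_j^*$ are not random, and each $2^j$ is a cut age with probability $1/h$. By Eq. (7), it remains to show that $\sum_jJ_j\lesssim\mathcal C(T)$, and likewise for $T^*$.

The first term of $J_j$ is handled by Lem. 3.1. For the second, note that for almost every $t$, the number $v_o(t)$ is the sum of $\theta(p)$ over the points $p\in T$ whose next outlet lies at position $o$, a path length $t$ further on. Subadditivity gives $\sum_o\int_0^\infty v_o(t)^\alpha\,dt\le\mathcal C(T)$. Since $v_o$ is nonincreasing,

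$$\sum_j2^j\sum_ov_o(2^j)^\alpha\le2\,\mathcal C(T).$$

This proves (c). $\square$

## C Stable solutions which are not optimal (Proof of Theorem 5.1)

### C.1 Sources and sinks on a circle

Put $q=2k\le s/13$ and $\delta=4q^2/s^2$. On the unit circle, place a unit source at the angle $2\pi i/s$ and a unit sink at the angle $2\pi(i+1-\delta)/s$, for $i=0,\dots,s-1$. Call these two terminals the $i$-th pair.

Let $T$ join the terminals of each pair by a segment, of length $\ell=2\sin(\pi(1-\delta)/s)$. Joining each sink to the following source instead costs at most $2\pi\delta$ in total. Hence

$$\frac{\mathcal C(T)}{\mathrm{OPT}}\ge\frac{s\ell}{2\pi\delta}\ge\frac1{2\delta}=\frac{s^2}{32k^2}.$$

A $k$-exchange touches at most $q$ segments, and the others keep their flow. So $T$ is $k$-stable provided that every subproblem consisting of at most $q$ pairs is solved optimally by its segments.

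Take an optimal acyclic solution of such a subproblem. Its flows are positive integers, so its cost is at least its length. Add the segments of the pairs as auxiliary edges, and consider a connected component of the resulting graph. Say it contains $t$ pairs. We show that the edges of the solution in this component have length at least $t\ell$.

Suppose not. Then the terminals of the component are within $2q\ell\le4\pi q/s<1$ of each other. They therefore span an arc of angle at most $\pi/3$ and at least $2\pi(t-\delta)/s$. Orthogonal projection onto the chord of this arc preserves their order.

Consider a line perpendicular to the chord, through an interior point of it and through no terminal. If it separates a pair, a net flow of one must cross it. If not, no auxiliary edge of the component crosses it, and by connectedness an edge of the solution does. So the edges in question are at least as long as the chord, which has length at least $2\sin(\pi(t-\delta)/s)$.

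For $t=1$ this equals $\ell$. For $t\ge2$ it is at least

$$\frac{2\pi t}s\Big(1-\frac\delta2\Big)\Big(1-\frac{\pi^2q^2}{6s^2}\Big)\ge\frac{2\pi t}s(1-\delta)\ge t\ell .$$

This contradiction proves (a). $\square$

### C.2 Two self-similar trees

Let $\psi(w)=|w|^\alpha+|1-w|^\alpha-1\ge0$. There is $c_0=c_0(\alpha)\in(0,1]$ with

$$\psi(w)\ge c_0|w|^\alpha\qquad\text{whenever }|w-1|\ge\tfrac12. \tag{9}$$

Indeed, $\psi(w)$ is at least $|w|^\alpha$ for $w\le0$, at least $w^\alpha-w$ on $[0,\frac12]$, and at least $w^\alpha-1$ for $w\ge\frac32$. Put $t=\lceil\log_2(32k)\rceil$, $\delta=c_0/(25t)$ and $\lambda=2^{1-\alpha}$.

**Construction.** Take a complete binary tree of height $2t$, and let $j(v)$ be the height of a node $v$ above the leaves. In a first copy $T'$, the edge above $v$ has length $\lambda^{j(v)}$. In a second copy $T$, it has length $(1+\delta_v)\lambda^{j(v)}$, where $\delta_v=\delta$ if $j(v)\ge t$ and $\delta_v=0$ otherwise. Let $X$ be the metric graph obtained by gluing the copies at the leaves and at the root.

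Place a unit source at each leaf and the sink at the root. Both copies are solutions, with edges subdivided into geodesics if necessary. The edge above $v$ costs $2^{j(v)}$ in $T'$. All generations of $T'$ therefore cost the same, and $\mathcal C(T)=(1+\delta/2)\,\mathcal C(T')$.

**Doubling constant.** Given $r>0$, take the largest height $j\ge0$ at which the subtrees of $T'$ have diameter at most $r/2$. All edges above this height have length at least a constant times $r$, with a constant depending only on $\alpha$. Since degrees are at most three, a ball of radius $r$ meets boundedly many of these edges and subtrees. So $T'$ has a doubling constant depending only on $\alpha$.

The natural projection $X\to T'$ is $1$-Lipschitz, and its inverse onto either copy is $2$-Lipschitz. The same therefore holds for $X$.

**Stability.** By this projection, the distances between leaves in $X$ are those of $T'$, and these form an ultrametric. A geodesic thus contains at most two leaves, and it meets the interiors of at most four leaf edges of $T'$.

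Apply a $k$-exchange to $T$ and add up the flows which overlap in $X$. This does not raise the cost. Write the resulting upward flow on the edge of $T'$ above $v$ as $2^{j(v)}w_v$. The corresponding edge of $T$ carries $2^{j(v)}(1-w_v)$. For an inner node $v$ other than the root, $w_v$ is the mean of the values at its two children. At most $4k$ leaves have $w_v\ne0$. The change in cost is

$$\sum_v2^{j(v)}\big[(1+\delta_v)\psi(w_v)-\delta_v|w_v|^\alpha\big]\ \ge\ \Psi-\delta\sum_{j(v)\ge t}2^{j(v)}|w_v|^\alpha, \tag{10}$$

where $\Psi=\sum_v2^{j(v)}\psi(w_v)$ and all sums omit the root.

Call $v$ *switched* if $j(v)\ge t$ and $|w_v-1|<\frac12$. By Eq. (9), the nodes which are not switched contribute at most $\Psi/c_0$ to the last sum in Eq. (10).

From a switched node $v$, walk down to uniformly random children. Stop early at the first node which has a child with $|w|>2$, and otherwise stop after $t$ steps. The values of $w$ along the walk form a martingale bounded by $2$. At most $4k$ nodes $t$ generations below $v$ have $w\neq0$. Hence

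$$\tfrac12<w_v\le2\,\mathbb P(\text{early stop})+2\cdot4k\,2^{-t},$$

and an early stop has probability at least $1/8$.

A node $v'$ below $v$ is visited with probability at most $2^{j(v')-j(v)}$. So the nodes $v'$ with $|w_{v'}|>2$ which lie at most $t$ generations below $v$ satisfy $\sum2^{j(v')}\ge2^{j(v)}/16$. Each such node is counted for at most $t$ nodes $v$, and it has $\psi(w_{v'})\ge c_0$. The switched nodes therefore contribute at most $\frac32\cdot16t\,\Psi/c_0$ to the last sum in Eq. (10).

That sum is thus at most $25t\,\Psi/c_0=\Psi/\delta$, and the cost does not decrease. This proves (b). $\square$

## D From exchanges to regrafts (Proof of Corollary 6.1)

Let $T$ be the acyclic solution given by $\tau$ with optimal BP positions. We claim that for every $k$-exchange of $T$, some full topology within $2k$ regrafts of $\tau$ costs no more than the result of the exchange.

Add the new edges to $\tau$, keeping the edges of $\tau$ without flow, and drop components not attached to $\tau$. Using edges of length zero, split vertices so that all degrees are at most three and the terminals remain leaves. The resulting connected graph has at most $k$ independent cycles. By Sect. 2, we may assume that the new flow is supported on a spanning tree. This tree is reached from a spanning tree containing the subdivided $\tau$ by at most $k$ swaps of a single edge.

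Every spanning tree yields a full topology of no greater cost, by pruning branches without terminals and suppressing vertices of degree two. A swap either leaves this topology unchanged, or cuts it in two and reconnects the parts at new attachment points. Moving first one attachment point and then the other takes at most two regrafts (cf. [1]). This proves the claim.

Let $\tau'$ be the cheapest topology within $2k$ regrafts of $\tau$. Then $g_k(T)\le\mathcal C(\tau)-\mathcal C(\tau')$. Since $T$ has fewer than $2n$ edges, Theorem 4.3 gives

$$\mathcal C(\tau)-(1+\varepsilon)\,\mathrm{OPT}\le2Kn\,\big(\mathcal C(\tau)-\mathcal C(\tau')\big).$$

This proves (a). It also shows that a positive excess over $(1+\varepsilon)\mathrm{OPT}$ shrinks by a factor of at most $1-1/(2Kn)$ in each round.

For (b) it remains to bound the initial cost. An edge of the minimum spanning tree, of length $\ell$ and with flow $m$, splits the terminals into two sets $A$ and $A'$ at distance at least $\ell$. Every solution carries a net flow $m$ across $\{x:\rho(x,A)=r\}$ for each $0<r<\ell$. Subadditivity and integration over $r$ give $\mathrm{OPT}\ge m^\alpha\ell$. So the initial cost is at most $n\cdot\mathrm{OPT}$, and after $O(n\log(n/\varepsilon))$ rounds the excess is at most $\varepsilon\,\mathrm{OPT}$. $\square$

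## E Stability under single regrafts (Proof of Theorem 6.2)

We may assume that there is one sink $o$. It is then the only outlet, and the particles are the sources. Let $\mu=\sum_x\mu_x\delta_x$ be the supply, and let $T$ be the solution given by $\tau$ with optimal BP positions. The landscape function $z(p)$ is the integral of $\theta^{\alpha-1}$ along the path from $p$ to $o$. It satisfies $\mathcal C(T)=\sum_x\mu_xz(x)$.

**Reattaching a subtree.** Let $p$ lie on an edge with flow $m$, and let $y\in T$ not be upstream of $p$. Cut the edge at $p$ and join the upstream part to $y$ by a geodesic. The new network costs at least $\mathcal C(\tau')$, where $\tau'$ is $\tau$ or a regraft of $\tau$. So it is not cheaper than $T$. If $P$ and $P'$ are the paths from $p$ and from $y$ to their junction, this means

$$\int_P\big(\theta^\alpha-(\theta-m)^\alpha\big)\le m^\alpha\rho(p,y)+\int_{P'}\big((\theta+m)^\alpha-\theta^\alpha\big).$$

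The last integrand is at most $\alpha m\theta^{\alpha-1}$. Put $\varphi(w)=\big(1-(1-w)^\alpha-\alpha w\big)/w$, which is continuous and positive on $(0,1]$. Dividing by $m$ gives

$$\alpha\big(z(p)-z(y)\big)+\int_P\theta^{\alpha-1}\varphi(m/\theta)\le m^{\alpha-1}\rho(p,y). \tag{11}$$

If $y$ is upstream of $p$, then $z(y)\ge z(p)$. Hence for all $y\in T$,

$$\alpha\big(z(p)-z(y)\big)\le m^{\alpha-1}\rho(p,y). \tag{12}$$

**Separation of stretches.** Let $p$ and $p'$ lie on different stretches of the same level $u$, each followed by a length at least $\ell>0$ of its stretch. Neither stretch is upstream of the other, so the junction is at or beyond both of their ends. On these two portions $m/\theta\in[2/3,1]$.

Add Eq. (11) for $(p,p')$ and for $(p',p)$. The terms with $z$ cancel, and we get $\ell u^{\alpha-1}\lesssim u^{\alpha-1}\rho(p,p')$. That is,

$$\rho(p,p')\gtrsim\ell. \tag{13}$$

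**Nearby mass is collected.** Let $x$ be a source with $\rho(x,o)>2r$. We claim that $T$ has a point in $\mathbb B(x,2r)$ with flow $\gtrsim\mu(\mathbb B(x,r))$.

Every particle from $\mathbb B(x,r)$ has a path longer than $r$, whose initial part of length $r$ stays in $\mathbb B(x,2r)$. Let $U$ be the highest level met on these initial parts. Fix $\beta<1$ with $\beta^{-\log_2D}<3/2$.

Each of the particles spends a length of at least $(1-\beta)\beta^ir$ of its initial part on one stretch of level $(2/3)^iU$, for some $i\ge0$. By Eq. (13), the number of stretches which occur in this way for a given $i$ is $\lesssim\beta^{-i\log_2D}$. Each is used by a mass of at most $\frac32(2/3)^iU$. Summing over $i$ gives $\mu(\mathbb B(x,r))\lesssim U$, as claimed.

**Upper bound for $z$.** For a source $x\ne o$, let $j(x)$ be the largest integer with $2^{j(x)+1}<\rho(x,o)$. For $j\le j(x)$, let $y_j$ be the point just found for $r=2^j$, and put $y_{j(x)+1}=o$. Then $\rho(y_j,y_{j+1})\le6\cdot2^j$, and Eq. (12) gives

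$$z(y_j)-z(y_{j+1})\lesssim2^j\mu(\mathbb B(x,2^j))^{\alpha-1}.$$

It also gives $\alpha(z(x)-z(y_j))\le\mu_x^{\alpha-1}2^{j+1}$, which tends to zero as $j\to-\infty$. Summing over $j$ and then over $x$, we obtain

$$\mathcal C(T)\lesssim\sum_x\mu_x\sum_{j\le j(x)}2^j\mu(\mathbb B(x,2^j))^{\alpha-1}. \tag{14}$$

**Comparison with the optimum.** For $j\le j(x)$, the particle from $x$ travels a length $2^{j-2}$ in $T^*$ at ages in $[2^{j-2},2^{j-1})$. On this portion, every particle counted in $\theta^*_{j-2}$ has its origin within $2^j$ of $x$. So $\theta^*_{j-2}\le\mu(\mathbb B(x,2^j))$ there. Writing $(\theta^*_{j-2})^\alpha=\theta^*_{j-2}\cdot(\theta^*_{j-2})^{\alpha-1}$ and splitting the first factor into particles, we find

$$\int_{T^*}(\theta^*_{j-2})^\alpha\ge\sum_{x:\,j(x)\ge j}\mu_x\,2^{j-2}\mu(\mathbb B(x,2^j))^{\alpha-1}.$$

By Lem. 3.1 applied to $T^*$, the sum of the left-hand sides over $j$ is $\lesssim\mathrm{OPT}$. Together with Eq. (14), this gives $\mathcal C(T)\lesssim\mathrm{OPT}$. $\square$
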